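# Initialization Limits For Network Coding Over Unknown Networks With Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts over a static directed network of at most $N$ noiseless unit-delay links, and no node knows the topology. Lvov and Permuter showed that the sinks can learn a convolutional network code from pilots whose length is linear in $N$. We prove that a linear cost is unavoidable in the worst case, even if the relays are nonlinear, adaptive and share randomness. Precisely, take a deadline of $T$ slots, any symbol size, and a fixed bound $h\ge3$ on the out-degree of the source. The best worst-case gap between the cut-set bound and the deliverable message length is $\Omega(\min\{N,T\})$ and $O(\min\{N,T\}\log N)$ bits. The lower bound holds on acyclic networks with three sinks, where a code designed for the topology loses at most four bits.

We also treat binary acyclic networks whose source has four outgoing links and reaches every sink by four edge-disjoint paths of at most eight links. For $T\ge N^{3/2}$, the gap on this class is $\Omega(\sqrt N)$, and a new initialization algorithm achieves $O(\sqrt N\log N)$.

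## I. Introduction

When relays may combine the symbols they receive, a source can multicast at the rate of its smallest cut to a sink [1]. Linear combinations suffice [2], and convolutional codes extend the result to networks with delays and cycles [2], [3]. Ho *et al.* [4] showed that the coefficients can be drawn at random, so the relays need no knowledge of the topology.

The sinks must still learn how the data were combined. In a delay-free acyclic network of rate $h$, a header of $h$ field elements on each link is enough [5]. With delays, a sink faces an unknown linear system with memory. Lvov and Permuter [6] identify this system, on any network with at most $N$ edges, from $(h+1)(2N+1)$ slots of pilots. For fixed $h$ and a field of size polynomial in $N$, this costs $O(N\log N)$ bits, compared with $O(\log N)$ in the delay-free case.

One might expect the difference to come from keeping the relays simple. Relays could instead exchange control messages, align delays in buffers, adapt their coefficients or code nonlinearly. We ask how much must be paid for an unknown topology when all of this is allowed.

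In this paper we answer the question up to a logarithmic factor, for one source of bounded out-degree and one-way links. We measure the *overhead*: the number of bits by which a protocol falls short of the cut-set bound at a deadline $T$. That bound already accounts for propagation delay.

- **General networks.** Every protocol has overhead $\Omega(\min\{N,T\})$ on some network with source out-degree three, for every symbol size. Pilots achieve $O(\min\{N,T\}\log N)$. Thus the linear growth in [6] cannot be avoided by any protocol. The hard networks are acyclic, so unequal delays alone cause it.
- **Networks with short paths.** Suppose that the links are binary, the network is acyclic, and the source has out-degree four and reaches every sink by four edge-disjoint paths of length at most eight. For $T\ge N^{3/2}$, the worst-case overhead is still $\Omega(\sqrt N)$. An algorithm in which the relays take part achieves $O(\sqrt N\log N)$.

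Both lower bounds use a chain of relays, none of which knows which of its outputs continues on the fastest route. We show that the signal at the end of the chain must record a constant fraction of these choices. A sink that has no spare capacity then receives this record in place of data.

The capacity of noncoherent network coding has been studied for prescribed linear relays [7], [8], and the shortest experiment that identifies a given linear system was found in [9]. Those results do not apply when the relays can change the system. Codes that adapt to an unknown network appear in [10], [11], and [11] includes lower bounds on the coding operations of universal linear codes. To our knowledge, no lower bound polynomial in $N$ was known for unrestricted protocols at a fixed source rate.

Haeupler, Kim and Médard [12] proved that random network coding meets the time-expanded cut-set bound without knowledge of the topology, when the coding vectors are not charged to the links. Our result shows that no protocol retains this property when every bit is charged. For broadcast on undirected graphs, the bound is met exactly with known topology [13], and within a polylogarithmic factor in time without it [14].

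The view of overhead as information that a receiver cannot avoid learning is due to Gallager [15]. Our proof uses the chain-rule decomposition behind the conservation law for directed information [16]. Its linear prototype is layer peeling in inverse scattering [17].

Section II defines the problem, and Section III states the bounds and the algorithms. Sections IV, V and VI derive one theorem each, and Section VII concludes. Appendix A contains examples, and Appendix B contains the remaining proofs.

## II. Notations and Problem Definition

A network is a directed graph $G=(\mathcal V,\mathcal E)$ with a source $s$ and a nonempty set of sinks $\mathcal D\subseteq\mathcal V\setminus\{s\}$. In each slot $t=1,\dots,T$, every edge carries one symbol of $B$ bits from its tail to its head. A *signal* is a sequence of symbols. We write $X^t$ for the first $t$ symbols of $X$, and this is empty for $t\le0$. Logarithms are in base 2.

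Each node has a distinct identifier and numbers its incoming and outgoing edges by *ports*. Initially it knows its identifier, its degrees, whether it is the source or a sink, the parameters of the problem, and a public random string. It does not know where its outgoing edges lead. The source also holds a message $M$, uniform on $\{0,1\}^k$.

In a *protocol*, the symbol sent on a port in slot $t$ is an arbitrary function of the node's initial knowledge and the symbols it received before slot $t$. After slot $T$ every sink outputs an estimate of $M$. The protocol *succeeds* if all the estimates are correct. Memory and computation are unrestricted.

A path of $\ell\le T$ edges can deliver $T-\ell+1$ symbols. The *cut-set bound* is

$$
C_T(G)=\min_{d\in\mathcal D}C_T(d),\qquad C_T(d)=B\max\sum_i(T-\ell_i+1), \tag{1}
$$

where the maximum is over families of edge-disjoint paths from $s$ to $d$ with lengths $\ell_i\le T$. By [18], $C_T(d)$ is the minimum cut of the time-expanded network, so no error-free code delivers more than $C_T(G)$ bits. If the topology is known and $2^B\ge|\mathcal D|$, a linear code on the time-expanded network delivers exactly $C_T(G)$ bits [19].

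The *overhead* $\Delta(\mathcal G,T,B)$ of a class $\mathcal G$ of networks is the least integer $\Delta\ge0$ with the following property. For every $k\ge1$, some protocol succeeds with probability at least $1/2$ on every $G\in\mathcal G$ with $C_T(G)\ge k+\Delta$.

We consider two classes.

- $\mathcal G(N,h)$ contains all networks, cyclic or not, with at most $N$ edges and source out-degree at most $h$.
- $\mathcal A(N,h,L)$ contains the acyclic networks in $\mathcal G(N,h)$ in which every sink has $h$ edge-disjoint paths from $s$, each of at most $L$ edges.

*Example 1.* A *switch* of lag $P$ joins a node $u$, with output ports 0 and 1, to a node $u'$. It has a setting $\sigma\in\{0,1\}$. Port $\sigma$ leads directly to the first input port of $u'$. Port $1-\sigma$ leads through $P$ relays in series to the second input port of $u'$. No node's initial knowledge depends on $\sigma$. In an acyclic network, the signals on the two ports of $u$ do not depend on it either.

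## III. The Bounds and the Initialization Algorithms

The first theorem is the main result.

**Theorem 1.** *Let $K\ge4$, $N\ge250K$, $T\ge2000K$ and $B\ge1$. There are $2^K$ acyclic networks in $\mathcal G(N,3)$, each with three sinks and the same cut-set bound $C$, with the following properties.*

1. *If one protocol delivers $k$ bits with probability at least $\varepsilon>0$ on each of them, then*
$$C-k+\log(1/\varepsilon)\ \ge\ K/2-1 .$$
2. *On each of them, a code that knows the topology delivers $C-4$ bits without error.*

Some sinks in Theorem 1 depend on long paths. The overhead remains polynomial when every sink can be served by short ones.

**Theorem 2.** *Let $K\ge2$, $N\ge729K^2$, $T\ge1000K^3$ and $B=1$. There are $2^K$ networks in $\mathcal A(N,4,8)$, each with $C_T(G)\ge4T-10$, with the following properties.*

1. *If one protocol delivers $k$ bits with probability at least $\varepsilon>0$ on each of them, then*
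$$4T-k+\log(1/\varepsilon)\ \ge\ K/2 .$$
2. *On each of them, a code that knows the topology delivers $4T-28$ bits without error.*

**Theorem 3.** *For all $N\ge2$ and $T,B\ge1$,*

$$
\Delta(\mathcal G(N,h),T,B)=O_h(\min\{N,T\}\log N),\qquad
\Delta(\mathcal A(N,h,L),T,1)=O_{h,L}(\sqrt N\log N).
$$

Taking $\varepsilon=1/2$ and the largest admissible $K$ gives the following.

**Corollary 1.** *For every fixed $h\ge3$ and all $N\ge2$, $T$ and $B$,*

$$
\frac{\min\{N,T\}}{4000}-3\ \le\ \Delta(\mathcal G(N,h),T,B)\ \le\ O_h(\min\{N,T\}\log N).
$$

*For every fixed $L\ge8$ and all $T\ge N^{3/2}$,*

$$
\frac{\sqrt N}{54}-12\ \le\ \Delta(\mathcal A(N,4,L),T,1)\ \le\ O_L(\sqrt N\log N).
$$

We now present the algorithms behind Theorem 3. Let $\beta=\lceil\kappa\log N\rceil$, where $\kappa$ is a sufficiently large constant, depending on $h$ and, for Algorithm 2, on $L$. Both algorithms use a convolutional code over a binary extension field of size at least $2^\beta$. At step $t$, a node $v\ne s$ computes

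$$
x_e[t]=\sum_{e'\in In(v)}\alpha_{e,e'}\,x_{e'}[t-\tau_{e'}],\qquad e\in Out(v). \tag{2}
$$

Here $In(v)$ and $Out(v)$ are the incoming and outgoing edges of $v$. The kernels $\alpha_{e,e'}$ are independent and uniform, the delays $\tau_{e'}$ are positive integers, and $x_e[t]=0$ for $t\le0$.

The source ignores its incoming edges. It puts pilots in specified positions of its outgoing signals. It fills the other positions with the bits of $RM$, where $R$ is a public uniformly random binary matrix. Each sink learns its impulse response from the pilots, subtracts their contribution and solves for $M$.

The first algorithm adapts the known methods of [4]–[6] to an arbitrary symbol size and deadline.

> **Algorithm 1: Initialization on arbitrary networks.** All delays in (2) equal one.
>
> 1. If $T\le2hN$, divide each symbol into $\lfloor B/\beta\rfloor$ *lanes* of $\beta$ bits. Run (2) on every lane with the same kernels. Reserve the first $h$ lanes for pilots. In lane $i\le h$, the source sends a 1 on its $i$th edge at step 1, and zeros otherwise.
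> 2. If $T>2hN$, group the slots into steps of $g=\lceil\beta/B\rceil$ slots.
>    - Divide the $gB$ bits of a step into lanes of $\beta$ bits, and add the remainder to the last lane. Run (2) on every lane, with the same kernels on lanes of equal width.
>    - For each of the at most two widths, reserve the first $2hN$ steps of one lane for pilots. There the source sends a 1 on its $i$th edge at step $2N(i-1)+1$, and zeros otherwise.

In the second algorithm the relays measure their depths while data are flowing. They then align their delays modulo an integer $P$ of order $\sqrt N$, an operation related to circuit retiming [20]. Edges entering $s$ are disregarded, and $\operatorname{dep}(v)$ is the length of a longest path ending at $v$.

> **Algorithm 2: Initialization on binary acyclic networks with short paths.** Let $P=\lceil\sqrt N\rceil+h$. A *round* has $\beta$ slots and carries one element of $\mathbb F_{2^\beta}$. A public random element of this field serves as a *marker*.
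>
> 1. In rounds $1,\dots,N+1$, run $N$ steps of (2) with all delays equal to $P$.
>    - Every node inserts the marker once on all its outgoing edges. It does so in round 1 if it has no incoming edges, and otherwise in the round after it has received markers on all of them.
>    - Code symbols that follow the marker are sent one round late.
> 2. In round $N+2$, restart (2) from the zero state. For an edge $e$ from $v$ to $v'$, use the delay $\tau_e\in\{1,\dots,P\}$ with
> $$\tau_e\equiv\operatorname{dep}(v')-\operatorname{dep}(v)\pmod P.$$
> 3. In each of the two phases, reserve the steps $i+jP$, for $1\le i\le h$ and $0\le j\le N/P$, for pilots. The source sends a 1 on its $i$th edge at step $i$, and zeros in all other pilot positions.
>
> The algorithm stops at the deadline.

*Remark 1.* The lower bounds use the fact that information does not travel upstream in the constructed networks. They make no claim about a model in which every link has a feedback channel.

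## IV. Derivation of Theorem 1

We will show that a certain signal $W$, together with the message, reveals much of the topology. Example 2 in Appendix A shows this effect for one linear code. To treat all protocols, we first remove the errors and the public randomness.

**Lemma 1.** *Suppose that a protocol succeeds with probability at least $\varepsilon$ on each network $G_\sigma$, $\sigma\in\{0,1\}^K$. Then there are a value of the public string and a distribution of $(M,\sigma)$ under which all sinks are always correct and*

$$
H(M,\sigma)\ge k+K-\log(1/\varepsilon),\qquad H(M\mid\sigma)\ge k-\log(1/\varepsilon). \tag{3}
$$

*Proof.* For some value of the string, at least $\varepsilon2^{k+K}$ pairs $(M,\sigma)$ are successful. Take the uniform distribution on them, and use $H(\sigma)\le K$. ∎

We next isolate the structure common to both lower bounds. A *ladder* of height $K$, horizon $n$ and lag $P$ consists of:

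- a random pair $(M,\sigma)$ with $\sigma\in\{0,1\}^K$, and a function $A$ of $M$;
- signals $F_{j,i}$ and $S_{j,i}$, for $1\le j\le K$ and $i\in\{0,1\}$, and a signal $W$, each of $n$ symbols.

The *fast* and *slow* signals of stage $j$ are $F_j=F_{j,\sigma_j}$ and $S_j=S_{j,\sigma_j}$. Write $Z_j=(F_j,S_j)$ and $Z_{K+1}=W$. We require two properties.

**(L1)** The four signals $F_{j,i},S_{j,i}$ are functions of $(M,\sigma_{<j})$, and $W$ is a function of $(M,\sigma)$.

**(L2)** Given $(A,\sigma)$, the pair $(F_j^t,S_j^{t-P})$ determines $Z_{j+1}^t$, for all $j\le K$ and $t\le n$.

Let $\tilde H$ and $\tilde I$ denote entropy and mutual information conditioned on $(A,\sigma)$. The ladder has *defects* $(\eta,\gamma,\rho)$ if, for all $j\le K$ and $0\le t\le n$,

$$\tilde H(W\mid Z_1^t)\ \ge\ B(n-t)-\eta, \tag{4}$$

$$\tilde H(Z_K)\ \ge\ 2Bn-\gamma, \tag{5}$$

$$\tilde H(S_{j,0}^t,S_{j,1}^t\mid F_{j,0}^t,F_{j,1}^t)\ \le\ \rho. \tag{6}$$

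Condition (4) says that $W$ carries fresh information, and (5) says that the ladder passes nearly two symbols per slot. Condition (6) says that the two candidates for the fast signal nearly determine the whole stage.

Divide time into $m=\lceil n/P\rceil$ blocks with endpoints $t_i=\min\{iP,n\}$, and define

$$
\Pi_j=\sum_{i=1}^m\tilde H\big(F_j^{t_i}\,\big|\,Z_j^{t_{i-1}},W\big).
$$

This is the cost of predicting the fast signal one block ahead, for an observer who knows all of $W$. It is small at most stages.

**Lemma 2.** *Every ladder with defects $(\eta,\gamma,\rho)$ satisfies $\sum_{j=1}^K\Pi_j\le(K+m)\eta$.*

Suppose that one value of $W$ were compatible with both values of $\sigma_j$. Then both candidates for the fast signal could be predicted. By (6), the observer could reconstruct the whole stage block by block from $W$. But the stage carries nearly two symbols per slot and $W$ carries only one. The next lemma makes this precise.

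**Lemma 3.** *If a ladder with defects $(\eta,\gamma,\rho)$ satisfies*

$$
\gamma+K+2\eta+m\Big(\rho+\frac{2\eta}{K}\Big)\ \le\ \frac{Bn}{10}, \tag{7}
$$

*then $H(\sigma\mid M,W)\le K/2$.*

We now construct the networks $G_\sigma$ of Theorem 1.

- The source has three edges, carrying signals $a,b,c$ to nodes $v_a,v_b,v_c$.
- A node $u_1$ has one edge from $v_b$ and one from $v_c$. For $j=1,\dots,K$, a switch of lag $P=80$ and setting $\sigma_j$ joins $u_j$ to $u_{j+1}$.
- The node $u_{K+1}$ is the sink $d_1$. It has one more incoming edge, from $v_a$. Its only outgoing edge carries a signal $w$ to a node $v_w$.
- The sink $d_2$ has edges from $v_w$ and $v_c$, and a separate path of $82K-1$ edges from $v_b$.
- The sink $d_3$ has edges from $v_w$ and $v_a$, and a separate path of $81K-1$ edges from $v_b$.

There are $245K+9\le N$ edges. Each sink has three edge-disjoint paths, with the following lengths.

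| Sink | Path through $v_a$ | Path through $v_b$ | Path through $v_c$ |
|---|---|---|---|
| $d_1$ | $2$ | $81K+2$ | $K+2$ |
| $d_2$ | $4$ | $82K$ | $2$ |
| $d_3$ | $2$ | $81K$ | $K+4$ |

Every row sums to $82K+6$. The paths listed for $d_2$ are the shortest ones through its three incoming edges. Hence, for every $\sigma$,

$$
C=C_T(G_\sigma)=B(3T-82K-3).
$$

Apply Lemma 1, and put

$$\delta=C-k+\log(1/\varepsilon),\qquad n=T-81K+1,\qquad A=a^{T-1},\qquad W=w^n.$$

Let $F_{j,i}$ be the first $n$ symbols on port $i$ of $u_j$, and let $S_{j,i}=F_{j,1-i}$. Decoding at $d_3$ forces (4), and decoding at $d_1$ forces (5).

**Lemma 4.** *If $\delta\le K/2$, these signals form a ladder of lag 80 with defects $(2BK,\,83BK,\,0)$.*

There is nothing to prove if $\delta>K/2$, so assume that $\delta\le K/2$. Since $m\le n/80+1$ and $n\ge1919K$, the left side of (7) is at most

$$B(88K+4+n/20)\le Bn/10 .$$

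Lemma 3 therefore gives $H(\sigma\mid M,W)\le K/2$.

It remains to use $d_2$. Its output is a function of $(w^{T-1},c^{T-1},b^{T-82K+1})$, and this function does not depend on $\sigma$. These three prefixes therefore determine $(M,W)$.

In slot 1, every node other than $s$ sends a constant on each port. So the first two symbols of $w$ depend only on $\sigma_K$, and

$$
H(M,W)\le1+B\big[(T-3)+(T-1)+(T-82K+1)\big]=C+1 .
$$

Together with (3), this gives

$$
C+K-\delta\ \le\ H(M,\sigma)\ \le\ H(M,W)+H(\sigma\mid M,W)\ \le\ C+1+K/2 .
$$

Thus $\delta\ge K/2-1$, which is the first part of Theorem 1. The second part is shown in Example 3.

## V. Derivation of Theorem 2

We may no longer use a sink that depends on a long path. Instead, we attach nearby sinks to every mixing node and force its operation to be almost invertible. Information then has to travel along long paths, although no sink needs them.

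Each named signal below is carried by an edge that enters a node of in-degree one, called its *splitter*. Given named signals $X$ and $Y$, we create a signal $X\circ Y$ by adding a *mixer*. This is a node with one edge from each of the two splitters and one edge to a new splitter. The protocol decides what the mixer computes. A *tester* for four named signals is a sink with one edge from each of their splitters.

The source emits four signals $a_0,a_1,b,c$. Put $P=100K$ and define

$$
y_0=b,\qquad y_r=y_{r-1}\circ a_{r\bmod2}\quad(1\le r\le KP),\qquad x_0=c\circ a_1 .
$$

For $j=1,\dots,K$, define

$$
p_j=x_{j-1}\circ y_{jP},\qquad
f_j=\begin{cases}x_{j-1},&\sigma_j=0,\\ p_j,&\sigma_j=1,\end{cases}\qquad
g_j=f_j\circ a_0,\qquad x_j=g_j\circ a_1 .
$$

To implement the choice of $f_j$, the splitters of $x_{j-1}$ and $p_j$ each have one designated output port. The bit $\sigma_j$ decides which of them leads to the mixer of $g_j$. The other leads to a node that is not a sink and has no outgoing edges. Thus no node's initial knowledge depends on $\sigma$.

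The table lists the testers, and a route from the source for each signal that is not itself a source signal.

| Tester | Routes |
|---|---|
| $(y_1,a_1,a_0,c)$ | $b\to y_1$ |
| $(x_0,a_1,a_0,b)$ | $c\to x_0$ |
| $(y_r,a_{r\bmod2},b,c)$, $r\ge2$ | $a_{(r-1)\bmod2}\to y_{r-1}\to y_r$ |
| $(p_j,y_{jP},b,c)$ | $a_1\to x_{j-1}\to p_j$ and $a_0\to y_{jP}$ |
| $(p_j,x_{j-1},b,c)$ | $a_0\to y_{jP}\to p_j$ and $a_1\to x_{j-1}$ |
| $(g_j,a_0,b,c)$ | $a_1\to x_{j-1}\to g_j$, through $p_j$ if $\sigma_j=1$ |
| $(x_j,a_1,b,c)$ | $a_0\to g_j\to x_j$ |

A route through $i$ mixers has $2i+2$ edges. The four routes of a tester are edge-disjoint and use at most three mixers in total. Hence each has at most eight edges, and $C_T(G_\sigma)\ge4T-10$. The network has $7KP+26K+11\le729K^2$ edges, so it belongs to $\mathcal A(N,4,8)$.

Apply Lemma 1, and put $\delta=4T-k+\log(1/\varepsilon)$. Take $n=T$ and

$$
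A=(a_0,a_1),\quad F_{j,0}=x_{j-1},\quad F_{j,1}=p_j,\quad S_{j,0}=S_{j,1}=y_{jP},\quad W=x_K .
$$

**Lemma 5.** *These signals form a ladder of lag $P$ with defects $\big(4K\delta,\ K(P+4)\delta,\ \delta\big)$.*

Suppose that $\delta<K/2$. The left side of (7) is then

$$
K(P+12)\delta+K+9\delta\lceil T/P\rceil\ \le\ 55K^3+0.045\,T\ \le\ T/10 ,
$$

so $H(\sigma\mid M,W)\le K/2$. The tester $(x_K,a_1,b,c)$ recovers $M$ from its four signals by a rule that does not depend on $\sigma$. Therefore $H(M,W)\le4T$, and (3) gives

$$
4T+K-\delta\le H(M,\sigma)\le4T+K/2 .
$$

This contradicts $\delta<K/2$ and proves the first part of Theorem 2. The second part is shown in Example 4.

## VI. Derivation of Theorem 3

We need to know the rank of the map from the source to a sink, and that the sink can learn this map. The rank follows from the argument of [3], [4], with the delays taken into account. The *delay* of a path is the sum of $\tau_e$ over all its edges except the last.

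**Lemma 6.** *Run (2) over a field of size $Q$. Suppose that a sink has $r$ edge-disjoint simple paths from $s$, of total delay $D$. With probability at least $1-D/Q$, for every $n$, the map from the first $n$ source steps to the first $n$ steps received by the sink has rank at least $rn-D$.*

**Lemma 7.** *Suppose that the pilots of Algorithm 1 fit in the available lanes and steps. Then they determine, at each sink, the linear map from the source signals to the received code symbols. The same holds for Algorithm 2, at any deadline, if no code symbol of its first phase equals the marker.*

Fixing a pilot bit lowers the binary rank by at most one. If the rank on the data positions is at least $k+\beta$, the composition with the random matrix $R$ is injective except with probability $2^{-\beta}$. This follows from a union bound over the nonzero messages.

There are at most $N$ sinks, and all total path delays below are $O_{h,L}(N)$. In Algorithm 2, the first phase has at most $N^2$ code symbols, which are defined by (2) independently of the marker. For large enough $\kappa$, all the exceptional events together therefore have probability below $1/2$. It suffices to compare the rank on the data positions with $C_T(d)$.

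**Algorithm 1.** Choose $r\le h$ paths that attain (1). Their total delay is $D\le N$, and $C_T(d)=B(rT-D)$.

Let $T\le2hN$. If $B<(h+1)\beta$, then $C_T(G)\le h(h+1)\beta T$ and the claimed bound holds trivially. Otherwise the data lanes have total width at least $B-(h+1)\beta$. Their binary rank is at least

$$
\big(B-(h+1)\beta\big)(rT-D)\ \ge\ C_T(d)-h(h+1)\beta T .
$$

Let $T>2hN$, and put $n=\lfloor T/g\rfloor$. Note that $g>1$ implies $gB<2\beta$. If $n<2hN$, then $g>1$ and $C_T(G)\le4h^2\beta N$, so the bound is again trivial. Otherwise the pilots fit and occupy at most $8h^2\beta N$ bits. The binary rank on the data positions is at least

$$
gB(rn-D)-8h^2\beta N .
$$

The first term equals $C_T(d)$ if $g=1$, and is at least $C_T(d)-2\beta(h+N)$ if $g>1$.

In all cases the overhead is $O_h(\beta\min\{N,T\})$.

**Algorithm 2.** Put $n=\lfloor T/\beta\rfloor$. The marker takes one round, so the two phases together give every sink at least $n-1$ steps. In each phase, its $h$ short paths have total delay at most $hLP$, and the pilots occupy at most $h^2(N/P+1)$ field elements. The binary rank on the data positions is at least

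$$
\beta\big[h(n-1)-2hLP-2h^2(N/P+1)\big]\ \ge\ hT-O_{h,L}(\beta\sqrt N).
$$

Since $C_T(G)\le hT$, Theorem 3 follows.

## VII. Conclusions

For single-source multicast over one-way unit-delay links, with a fixed bound $h\ge3$ on the source out-degree, the worst-case price of an unknown topology is $\min\{N,T\}$ bits up to a factor $O(\log N)$. Random convolutional codes with pilots are therefore nearly optimal among all protocols. On binary acyclic networks of rate four with short paths, and for $T\ge N^{3/2}$, the price is $\sqrt N$ up to the same factor.

We have not removed the logarithmic factor or determined the dependence on $h$. For the corresponding short-path networks with cycles allowed, our bounds leave the overhead between $\Omega(\sqrt N)$ and $O(N\log N)$.

## Appendix A: Examples

*Example 2 (a linear code records the switches).* Consider the chain of Section IV over $\mathbb F_2$. Let $u_1$ send $c$ on port 0 and $c+b$ on port 1. Let every later node send its fast input on port 0 and the sum of its two inputs on port 1.

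Disregard the common delay, and let $\zeta$ denote a delay of $P$ slots. Then $F_j=\lambda_jc+\mu_jb$, where $\lambda_j,\mu_j$ are polynomials in $\zeta$ and $\lambda_j(0)=1$. The map from $(c,b)$ to $(F_j,S_j)$ has determinant $\zeta^{j-1}$. The ratios $\theta_j=\mu_j/\lambda_j$ therefore satisfy

$$
\theta_1=\sigma_1,\qquad \theta_{j+1}=\theta_j+\frac{\sigma_{j+1}\zeta^{j}}{\lambda_j\lambda_{j+1}} .
$$

If two settings first differ at switch $j$, their series $\theta_K$ first differ at $\zeta^{j-1}$. So all $2^K$ transfer functions are distinct.

*Example 3 (Theorem 1 with known topology).* For $B\ge2$, the field size exceeds the number of sinks, and $C$ bits can be delivered by [19].

For $B=1$, route $c$ over the direct edges of the switches and $b$ over their long paths. Let $d_1$ send $w[t]=a[t-2]+c[t-K-2]$, and let the other nodes copy their input. The source puts independent message bits in $a^{T-3}$, $b^{T-82K-1}$ and $c^{T-K-3}$. It sends $K$ more bits twice, in the next $K$ slots of $b$ and in the next $K$ slots of $c$. The total is $3T-82K-7=C-4$ bits.

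The sink $d_1$ receives $a^{T-1}$, $b^{T-81K-1}$ and $c^{T-K-1}$. The sink $d_2$ recovers $a^{T-3}$ from $w$ and $c$, and reads the repeated bits from $c$. The sink $d_3$ recovers $c^{T-K-3}$ from $w$ and $a$, and reads the repeated bits from $b$. All three obtain the message.

*Example 4 (Theorem 2 with known topology).* Let the splitters copy and the mixers add, so that $(X\circ Y)[t]=X[t-2]+Y[t-2]$. The source sends $T-7$ message bits on each edge, followed by zeros. A tester receives its four signals up to slot $T-1$.

Suppose that three of them are source signals. The route in the table is then the unique shortest route from the missing source signal to the fourth signal. Its delay is at most six, so the missing bits can be recovered in time order.

The other testers are those containing $p_j$. Each obtains both $x_{j-1}$ and $y_{jP}$ up to slot $T-3$. Apart from terms in $b$, $c$ and earlier bits of $a_0,a_1$, the bit $x_{j-1}[t+2]$ equals $a_1[t]$ and the bit $y_{jP}[t+2]$ equals $a_0[t]$. These testers also decode in time order. Thus $4T-28$ bits are delivered.

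## Appendix B: Proofs

*Proof for Lemma 2.* Put

$$Y_{j,i}=(F_j^{t_i},S_j^{t_{i-1}}),\qquad J_{j,i}=\tilde I(Z_j^{t_i};W\mid Y_{j,i}).$$

The prefix $Z_j^{t_i}$ determines $Y_{j,i}$. Since $t_i-P\le t_{i-1}$, property (L2) shows that $Y_{j,i}$ determines $Z_{j+1}^{t_i}$ given $(A,\sigma)$. Hence

$$
J_{j,i}=\tilde H(W\mid Y_{j,i})-\tilde H(W\mid Z_j^{t_i})
\le\tilde H(W\mid Z_{j+1}^{t_i})-\tilde H(W\mid Z_j^{t_i}).
$$

The right side telescopes in $j$. Using $Z_{K+1}=W$ and (4), we obtain

$$
\sum_{j=1}^KJ_{j,i}\le\tilde H(W\mid W^{t_i})-\tilde H(W\mid Z_1^{t_i})\le\eta. \tag{8}
$$

Now fix $j$. By (L2), $Z_j$ determines $W$ given $(A,\sigma)$. Reveal $Z_j$ block by block, with the fast signal first in each block. The chain rule gives

$$
\tilde H(W)=\tilde I(Z_j;W)=\sum_{i=1}^m\tilde I\big(F_j^{t_i};W\mid Z_j^{t_{i-1}}\big)+\sum_{i=1}^mJ_{j,i}.
$$

The first sum is at most $Bn-\Pi_j$, because $\tilde H(F_j^{t_i}\mid Z_j^{t_{i-1}})\le B(t_i-t_{i-1})$. The left side is at least $Bn-\eta$, by (4) with $t=0$. Therefore $\Pi_j\le\eta+\sum_iJ_{j,i}$. Summing over $j$ and using (8) proves the lemma. ∎

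*Proof for Lemma 3.* Fix $j$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(M,W,\sigma_{<j})$. Then $\sigma'_{<j}=\sigma_{<j}$, and $(M,W,\sigma')$ has the same distribution as $(M,W,\sigma)$. By (L1), the four candidate signals of stage $j$ are the same for $\sigma$ and $\sigma'$. Define

$$
Z'=(F',S')=(F_{j,\sigma'_j},S_{j,\sigma'_j}),\qquad E=\sigma_j\oplus\sigma'_j,\qquad V=(W,A,\sigma,\sigma'),
$$

and let $q_j=\Pr[E=1]$. We bound $H(Z_j\mid V)$ from both sides.

Given $(A,\sigma)$, the pair $Z_j$ determines $Z_K$. The pair $(W,\sigma')$ has $Bn+K$ bits. So (5) gives

$$
H(Z_j\mid V)\ge\tilde H(Z_K)-Bn-K\ge Bn-\gamma-K. \tag{9}
$$

For the upper bound, write

$$H_e(X\mid Y)=\Pr[E=e]\,H(X\mid Y,V,E=e),\qquad e\in\{0,1\}.$$

Since $V$ determines $E$, we have $H_0(X\mid Y)+H_1(X\mid Y)=H(X\mid Y,V)$. Put $\Pi^{(e)}=\sum_iH_e(F_j^{t_i}\mid Z_j^{t_{i-1}})$. Dropping $\sigma'$ from the conditioning gives

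$$\Pi^{(0)}+\Pi^{(1)}\le\Pi_j .$$

Dropping $\sigma$ instead, and using the equality of distributions, gives

$$
\sum_iH_1\big(F'^{\,t_i}\mid Z'^{\,t_{i-1}}\big)\le\Pi_j .
$$

On the event $E=0$, reveal in each block first $F_j$ and then $S_j$. Bounding the latter by its length gives

$$
H_0(Z_j)\le\Pi^{(0)}+(1-q_j)Bn .
$$

On the event $E=1$, the signals $F_j,F'$ are $F_{j,0},F_{j,1}$ in an order known from $\sigma$. Reveal in each block first $F_j$, then $F'$, and then $(S_j,S')$. By (6), the last of these contributes at most $\rho$ per block. Hence

$$
H_1(Z_j)\le H_1(Z_j,Z')\le\Pi^{(1)}+\Pi_j+m\rho .
$$

Adding the two bounds and comparing with (9), we get

$$
q_jBn\le\gamma+K+2\Pi_j+m\rho .
$$

By Lemma 2 and (7), the average of $q_1,\dots,q_K$ is at most $1/10$.

Let $H_b$ be the binary entropy function. Conditional independence gives

$$
H(\sigma_j\mid M,W,\sigma_{<j})=H(\sigma_j\mid M,W,\sigma_{<j},\sigma'_j)\le H(E)=H_b(q_j).
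$$

Summing over $j$ and using concavity, we conclude that $H(\sigma\mid M,W)\le KH_b(1/10)<K/2$. ∎

*Proof for Lemma 4.* Only switches $1,\dots,j-1$ lie upstream of $u_j$, which gives (L1). The long path of a switch has $P$ more edges than the direct one. The only other input to a node $u_{j+1}$ is the edge from $v_a$ to $d_1$, whose signal is a function of $A$. This gives (L2). Condition (6) holds with $\rho=0$, since $S_{j,i}=F_{j,1-i}$.

By (3), $H(M\mid\sigma)\ge C-\delta$. The sink $d_3$ recovers $M$ from $(A,b^n,w^{T-1})$. For $0\le t\le n$, the chain rule gives

$$
\begin{aligned}
C-\delta&\le H(A,b^n,c^t,w^{T-1}\mid\sigma)\\
&\le B(T-1)+Bn+Bt+\tilde H(W\mid b^n,c^t)+B(T-1-n).
\end{aligned}
$$

The prefix $Z_1^t$ is a function of $(b^n,c^t,\sigma)$. Substituting the values of $C$ and $n$, we obtain

$$
\tilde H(W\mid Z_1^t)\ge\tilde H(W\mid b^n,c^t)\ge B(n-t)-B(K+2)-\delta .
$$

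Since $K\ge4$ and $\delta\le K/2$, we have $2B+\delta\le BK$. So (4) holds with $\eta=2BK$.

Given $\sigma$, the sink $d_1$ recovers $M$ from $A$ and the two output signals of $u_K$. These signals consist of $Z_K$ and $2B(T-n)$ further bits. Therefore

$$
\tilde H(Z_K)\ge C-\delta-B(T-1)-2B(T-n)=2Bn-B(82K+2)-\delta ,
$$

and (5) holds with $\gamma=83BK$. ∎

*Proof for Lemma 5.* The signals $x_{j-1}$, $p_j$ and $y_{jP}$ are not downstream of the choices $\sigma_j,\dots,\sigma_K$, which gives (L1). Given $(A,\sigma)$, the prefix $f_j^t$ determines $x_j^t$, and $y_{jP}^{t-P}$ determines $y_{(j+1)P}^t$. These two prefixes in turn determine $p_{j+1}^t$. This gives (L2).

By (3), the four signals of any tester have entropy at least $4T-\delta$ given $\sigma$. Hence any $\ell$ of their $4T$ bits have entropy at least $\ell-\delta$ given $\sigma$. The same holds for the four source signals.

Suppose that $X\circ Y$ and $Y$ belong to a common tester. Their first $t$ bits are determined by $(X^t,Y^t,\sigma)$, so

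$$
H\big(X^t\mid(X\circ Y)^t,Y^t,\sigma\big)=H(X^t,Y^t\mid\sigma)-H\big((X\circ Y)^t,Y^t\mid\sigma\big)\le\delta. \tag{10}
$$

By the table in Section V, (10) applies to every mixer. For $p_j$ it also applies with the two inputs exchanged, which is (6) with $\rho=\delta$.

Applying (10) with $t=T$ to $y_{KP},\dots,y_1$ gives

$$
\tilde H(b\mid y_{KP})\le KP\delta. \tag{11}
$$

All the signals $y_r$ are functions of $(A,b)$. Given $(A,b,\sigma)$, each of the steps from $x_j$ to $g_j$, from $g_j$ to $f_j$, and from $f_j$ to $x_{j-1}$ has conditional entropy at most $\delta$. For the last step we use

$$H(x_{j-1}\mid f_j,y_{jP},\sigma)\le H(x_{j-1}\mid p_j,y_{jP},\sigma),$$

which holds separately for each value of $\sigma$. One more step leads from $x_0$ to $c$. Thus

$$
\tilde H(c\mid W,b)\le(3K+1)\delta. \tag{12}
$$

The prefix $Z_1^t$ is a function of $(A,\sigma,b,c^t)$, and $\tilde H(c\mid b,c^t)\ge T-t-\delta$. By (12),

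$$
\tilde H(W\mid Z_1^t)\ge\tilde I(c;W\mid b,c^t)\ge T-t-(3K+2)\delta .
$$

Since $K\ge2$, condition (4) holds with $\eta=4K\delta$.

Finally, $Z_K$ determines both $y_{KP}$ and $W$ given $(A,\sigma)$. By (11) and (12),

$$
\tilde H(Z_K)\ge\tilde H(b,c)-\tilde H(b,c\mid Z_K)\ge2T-\delta-KP\delta-(3K+1)\delta .
$$

So (5) holds with $\gamma=K(P+4)\delta$. ∎

*Proof for Lemma 6.* Let $z$ denote a delay of one step. Consider the $r\times r$ transfer matrix from the first edges of the paths to their last edges. Its entries are power series in $z$.

In (2), every kernel is multiplied by a positive power of $z$. Hence the coefficient of $z^D$ in the determinant is a polynomial of degree at most $D$ in the kernels. This polynomial is nonzero: setting the kernels to one along the paths, and to zero elsewhere, makes the determinant $z^D$. By the Schwartz–Zippel lemma, it vanishes with probability at most $D/Q$.

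If it does not vanish, the Smith form of the matrix over the ring of power series has diagonal entries $z^{\nu_i}$ with $\sum_i\nu_i\le D$. Modulo $z^n$, the matrix then has rank $\sum_i\max\{n-\nu_i,0\}\ge rn-D$ over the field. ∎

*Proof for Lemma 7.* In the first case of Algorithm 1, the pilot lanes deliver the impulse response directly.

In the second case we use the Cayley–Hamilton argument of [6]. A lane is a linear system of state dimension at most $N$, started from zero. Suppose that two such systems respond identically to the pilots. Their difference has state dimension at most $2N$, and the first $2N$ terms of its impulse response to the first input vanish. By the Cayley–Hamilton theorem, that whole response vanishes. The same argument then applies to each further input in turn.

In Algorithm 2, induction on the depth shows that a node $v$ with an outgoing edge sends the marker in round $\operatorname{dep}(v)+1\le N$. Every node thus learns its own depth and the depths of its in-neighbors, as required in the second phase. A code symbol delayed by the marker still arrives in time to be used, because $P\ge2$.

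Consider an edge from a node $v$ to a sink. In the first phase, all path delays to this edge are multiples of $P$, and only delays below $N$ matter. In the second phase, each $\tau_e$ is congruent to the increase in depth along $e$ and does not exceed it. So all path delays are congruent to $\operatorname{dep}(v)$ modulo $P$ and are at most $N$.

In either phase, the relevant impulse response is therefore supported on the delays $o+jP$, $0\le j\le N/P$, for an offset $o\in\{0,\dots,P-1\}$ known to the sink. The symbol received at step $i+o+jP$ depends only on the pilots at steps $i,i+P,\dots,i+jP$. It equals the response to source edge $i$ at delay $o+jP$.

All data steps come after step $h$. Hence every coefficient is measured before it affects a received data symbol, wherever the deadline falls. ∎
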